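# A single-load truss-topology and material-selection problem with stress and compliance constraints that linear programming solves within a factor 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract** We choose the material and the area of every bar in a given ground structure so as to minimize cost under a single load, subject to both stress limits and a bound on the compliance. Stolpe and Svanberg solved the problem without this bound by one linear program. We show that one linear program also minimizes cost plus any nonnegative multiple of compliance. Logarithmically many such programs solve the constrained problem within a factor $(1+\varepsilon)\rho(\kappa)$, where $\rho(\kappa)<4/3$ is an explicit function of a material contrast $\kappa$. If all bars share one list of materials, the designs contain at most two of them. Unless P = NP, no polynomial-time method achieves a factor below $\rho(\kappa)$ for any rational $\kappa>1$, even for plane trusses of one material.

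**Key words** topology optimization, material selection, compliance, linear programming, approximation threshold

## 1 Introduction

Finding the cheapest truss that carries one load within given stress limits is among the few nonconvex design problems whose global optimum is easy to compute. Dorn *et al.* (1964) reduced it to a linear program (LP), and Achtziger (1996) proved that the reduction survives unequal limits in tension and compression. Stolpe and Svanberg (2004) allowed each bar to be made of any material from a finite list. They showed that one LP still gives the optimum, and that two materials are enough when the costs per volume and the stress limits depend on the material only.

Their model does not restrict deflections. For one material with equal limits in tension and compression, the optimal truss is also the stiffest one of its volume (Hegemier and Prager 1969). Achtziger (1996) gives a related equivalence for bars whose properties differ in tension and compression. For an arbitrary list of materials, however, strength and stiffness favour different materials and different layouts.

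Problems with both kinds of requirement have been treated by branch and bound (Stolpe 2004), by design indices for a given determinate layout (Rakshit and Ananthasuresh 2008), and by outer approximation (Barjhoux *et al.* 2022). We know of no polynomial-time method with a cost guarantee for general materials. The classical hardness result of Yates *et al.* (1982) concerns discrete areas.

Here we extend the theorem of Stolpe and Svanberg to the single-load problem with a compliance bound, and we determine its approximation threshold. Their solution is recovered whenever it meets the bound. In general, linear programming comes arbitrarily close to a factor $\rho(\kappa)<4/3$, and any smaller factor is NP-hard to achieve. The choice of compliance matters: if one nodal displacement is bounded instead, every constant factor is NP-hard to achieve.

The passage from a basic solution to an elastic truss is taken from Dorn *et al.* (1964) and Stolpe and Svanberg (2004). Searching over a Lagrange multiplier is standard for problems with one side constraint (Handler and Zang 1980). The constant 4/3 is familiar from selfish routing (Roughgarden and Tardos 2002), and Bhaskar *et al.* (2013) showed that it is the approximation threshold for improving a traffic network with affine delays. Like theirs, our hardness proof exploits the fact that omitting members can improve an equilibrium.

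Section 2 states the problem. Section 3 solves a weighted version exactly, and Sect. 4 uses it to treat the compliance bound. Section 5 examines how many materials are needed, and Sect. 6 proves sharpness. All lemmas are proved in the Appendix.

## 2 Problem formulation

The ground structure has $n$ bars, $d$ degrees of freedom and a load $p\ne0$. Bar $j$ has length $l_j$ and linearized elongation $r_j^Tu$, where $u\in\mathbb R^d$ is the displacement vector. The matrix $R=(r_1\ \cdots\ r_n)$ has rank $d$.

When made of material $k\in\{1,\dots,m\}$, bar $j$ has Young's modulus $E_{jk}>0$, cost $c_{jk}>0$ per unit area, and stress limits $\sigma^{\min}_{jk}<0<\sigma^{\max}_{jk}$. Write $k_j$, $x_j$ and $f_j$ for its material, area and force. Given $\delta>0$, the problem is

$$
\begin{aligned}
&\underset{k,x,f,u}{\text{minimize}}\quad \sum_{j=1}^n c_{jk_j}x_j\\
&\text{subject to}\quad Rf=p,\qquad x\ge0,\\
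&\qquad f_j=x_j(E_{jk_j}/l_j)\,r_j^Tu\quad\forall j,\\
&\qquad x_j\sigma^{\min}_{jk_j}\le f_j\le x_j\sigma^{\max}_{jk_j}\quad\forall j,\\
&\qquad p^Tu\le\delta .
\end{aligned}\tag{1}
$$

Deleting the last constraint gives the problem of Stolpe and Svanberg. A design is *admissible* if it satisfies the other constraints, and *feasible* if it satisfies all of them. Bar $j$ is *present* if $x_j>0$. A design is *determinate* if the vectors $r_j$ of its present bars are linearly independent. We denote the infimum in (1) by $z$.

The cost of an admissible design is denoted by $a$, and its compliance by

$$
b=p^Tu=\sum_{j:\,x_j>0}\frac{l_jf_j^2}{E_{jk_j}x_j}.
$$

Both are positive. Replacing $(x,u)$ by $(\lambda x,u/\lambda)$ with $\lambda\ge1$ preserves admissibility and changes $(a,b)$ into $(\lambda a,b/\lambda)$. The choice $\lambda=\max\{1,b/\delta\}$ gives the *scaled design*, which is feasible and costs $\max\{a,ab/\delta\}$.

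We speak of a *common list* if $c_{jk}=l_jq_k$ and the moduli and stress limits depend on $k$ only. The limits are *symmetric* if $\sigma^{\min}_{jk}=-\sigma^{\max}_{jk}$ for all $j,k$. Neither property is assumed unless stated.

A *mode* $i=(j,k,\pm)$ consists of a bar, a material and a sign of the force. Put $c_i=c_{jk}$, $e_i=l_j/E_{jk}$ and $\tilde r_i=\pm r_j$. Let $\bar s_i$ be $\sigma^{\max}_{jk}$ in tension and $-\sigma^{\min}_{jk}$ in compression. At a stress of magnitude $s\in(0,\bar s_i]$, each unit of force contributes $c_i/s$ to $a$ and $e_is$ to $b$. At full stress, the ratio of these contributions is

$$
\eta_i=\frac{c_i}{e_i\bar s_i^{\,2}}.
$$

With $\eta_{\min}$ and $\eta_{\max}$ the extreme values over all modes, the *contrast* is

$$
\kappa=\sqrt{\eta_{\max}/\eta_{\min}}.
$$

For a common list consisting of one material, $\kappa$ is the ratio of the larger to the smaller stress limit in absolute value.

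## 3 LP formulation of the weighted problem

We first minimize $a+\mu b$ over the admissible designs, for a given $\mu\ge0$. Define the price of a unit force in mode $i$ by

$$
\pi_i(\mu)=\min_{0<s\le\bar s_i}\,(c_i/s+\mu e_is).
$$

The unique minimizer $s_i(\mu)$ satisfies

$$
s_i(\mu)=\bar s_i\sqrt{\frac{\eta_i}{\max\{\eta_i,\mu\}}},\qquad
\frac{c_i/s_i(\mu)}{e_is_i(\mu)}=\max\{\eta_i,\mu\}.\tag{2}
$$

Consider the linear program

$$
\Phi(\mu)=\min\Big\{\sum_i\pi_i(\mu)g_i\ :\ \sum_i g_i\tilde r_i=p,\ \ g\ge0\Big\}.\tag{3}
$$

It has $d$ equations and $2mn$ variables. It is feasible because $R$ has rank $d$, and its prices are positive. Hence it has an optimal basic solution.

**Lemma 1.** *Suppose that materials, areas $x\ge0$ and forces satisfy $Rf=p$ and the stress constraints, and that the vectors $r_j$ of the present bars are linearly independent. Then some $u$ makes the design admissible.*

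**Proposition 1.** *Every admissible design satisfies $a+\mu b\ge\Phi(\mu)$. An optimal basic solution of* (3) *yields a determinate admissible design $D(\mu)$ with $a+\mu b=\Phi(\mu)$ and*

$$
\max\{\eta_{\min},\mu\}\le a/b\le\max\{\eta_{\max},\mu\}.\tag{4}
$$

*For a common list, $D(\mu)$ can be chosen with one material in tension and one in compression. If the limits are also symmetric, these can be the same material.*

*Proof.* In an admissible design, each bar with $f_j\neq0$ works in some mode $i$ at a stress magnitude of at most $\bar s_i$. It therefore contributes at least $\pi_i(\mu)|f_j|$ to $a+\mu b$. Setting $g_i=|f_j|$ for these modes and $g_i=0$ for the others gives a feasible point of (3). Thus $a+\mu b\ge\Phi(\mu)$.

Now let $g$ be an optimal basic solution. The columns with $g_i>0$ are linearly independent, so they belong to different bars. For each such $i=(j,k,\pm)$, give bar $j$ the material $k$, the force $\pm g_i$ and the area $g_i/s_i(\mu)$. Omit the other bars. The design is admissible by Lemma 1, and $a+\mu b=\Phi(\mu)$ by construction. Applying (2) to each present bar and summing gives (4).

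For given $j$ and a given sign, all materials have the same column in (3), so only a cheapest one need be kept. With a common list, the price is $l_j$ times a number independent of $j$. One material is therefore cheapest for all bars in tension, and one for all bars in compression. With symmetric limits, the two signs have equal prices. ∎

For a common list we always make this choice of $D(\mu)$. At $\mu=0$ the moduli do not enter the prices, and we recover the two propositions of Stolpe and Svanberg (2004).

## 4 Solution of the constrained problem by a sequence of LPs

Applying Proposition 1 to feasible designs gives

$$
\Phi(\mu)\le z+\mu\delta\qquad\text{for all }\mu\ge0.\tag{5}
$$

There need not be a multiplier for which $D(\mu)$ has compliance $\delta$. Mixing two designs does not resolve this, since the mixture may violate compatibility or put two materials in one bar. We show instead that one of two neighbouring designs is always good after scaling.

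For $\kappa>1$ and $1\le\beta\le\kappa$, let

$$
\varphi(\beta)=\frac{\kappa^2(\beta-1)}{\beta(\kappa^2-\beta)},\qquad
\psi(\beta)=\frac1\beta+\frac{\kappa^2(\beta-1)^2}{\beta^2(\kappa^2-\beta)}.
$$

Then $0\le\varphi\le1$, with strict inequalities for $1<\beta<\kappa$. Substitution gives

$$
\varphi+\frac{1-\varphi}{\beta}=\psi,\qquad
\varphi\,\frac{\beta^2}{\kappa^2}+(1-\varphi)\beta=1.\tag{6}
$$

Define $\rho(1)=1$ and, for $\kappa>1$,

$$
\rho(\kappa)=\max_{1\le\beta\le\kappa}\frac1{\psi(\beta)}.
$$

For example, $\rho(2)\approx1.19$ and $\rho(5)\approx1.30$.

**Lemma 2.** *For $\kappa>1$ we have $1<\rho(\kappa)\le4\kappa^2/(3\kappa^2+1)$. Moreover, $\rho(\kappa)\to4/3$ as $\kappa\to\infty$.*

**Lemma 3.** *Let $\mu\ge0$, and let positive numbers $a_1,b_1,a_2,b_2,\zeta$ satisfy*

$$
b_1\le\delta\le b_2,\qquad \frac{a_1}{b_1}\le\kappa^2\frac{a_2}{b_2},\qquad
a_i+\mu(b_i-\delta)\le\zeta\quad(i=1,2).
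$$

*Then $\min\{a_1,\ a_2b_2/\delta\}\le\rho(\kappa)\zeta$.*

Given $0<\varepsilon\le1$, we use the following procedure.

1. Compute $D(0)$. If its compliance is at most $\delta$, return it.
2. Compute $D(\eta_{\max})$. If its compliance is at least $\delta$, return its scaled design.
3. Put $\mu_1=\eta_{\max}$ and $\mu_2=0$. Repeat $\lceil\log_2(\kappa^2/\varepsilon)\rceil$ times: compute $D(\mu)$ at $\mu=(\mu_1+\mu_2)/2$, and let $\mu$ replace $\mu_1$ if the compliance is at most $\delta$, and $\mu_2$ otherwise. Return the cheaper of $D(\mu_1)$ and the scaled design of $D(\mu_2)$.

**Proposition 2.** *The procedure solves at most $2+\lceil\log_2(\kappa^2/\varepsilon)\rceil$ linear programs and returns a determinate feasible design of cost at most*

$$
(1+\varepsilon)\rho(\kappa)\,z.
$$

*For $\varepsilon=1/(3\kappa^2)$, this is at most $4z/3$. The design is optimal if the procedure stops in Step 1 or 2, which always happens when $\kappa=1$. For a common list it contains at most two materials, and only one if the limits are also symmetric.*

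*Proof.* Feasibility, determinacy and the number of materials follow from Proposition 1. Let $(a_0,b_0)$ belong to $D(0)$. By (5), $a_0\le z$, so a design returned in Step 1 is optimal.

For Step 2, let $W$ be the optimal value of (3) with the prices $\sqrt{c_ie_i}$. For every feasible design, the Cauchy–Schwarz inequality gives $W^2\le ab\le a\delta$. Hence

$$
W^2\le z\delta.\tag{7}
$$

By (2), $\Phi(\eta_{\max})=2\sqrt{\eta_{\max}}\,W$. By (4), the design $D(\eta_{\max})$ has $a=\eta_{\max}b$, and therefore $ab=W^2$. If $b\ge\delta$, its scaled design costs $W^2/\delta\le z$ and is optimal.

If $\kappa=1$, then $\pi_i(\eta_{\max})=2\pi_i(0)$ for all $i$. Together with (4), this shows that $D(0)$ and $D(\eta_{\max})$ have equal cost and equal compliance. One of the first two steps then ends the procedure.

If Step 3 is reached, then $b_0>\delta$. At its end,

$$
(\mu_1-\mu_2)\delta\le\varepsilon\eta_{\min}\delta\le\varepsilon\eta_{\min}b_0\le\varepsilon a_0\le\varepsilon z.
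$$

Let $(a_i,b_i)$ belong to $D(\mu_i)$, so that $b_1\le\delta<b_2$. By (5), $a_2+\mu_2(b_2-\delta)\le z$, and

$$
a_1+\mu_2(b_1-\delta)=\Phi(\mu_1)-\mu_1\delta+(\mu_1-\mu_2)(\delta-b_1)\le(1+\varepsilon)z.\tag{8}
$$

By (4), both ratios $a_i/b_i$ lie in $[\eta_{\min},\eta_{\max}]$. Lemma 3 with $\mu=\mu_2$ and $\zeta=(1+\varepsilon)z$ gives the cost bound. The factor 4/3 follows from Lemma 2. ∎

For rational data, the square roots in (2) do not prevent polynomial running time. Put $\tau=\varepsilon/(1+\kappa^2)$, and round each $s_i(\mu)$ up to a rational number not exceeding $\min\{\bar s_i,(1+\tau)s_i(\mu)\}$. For $\mu\le\eta_{\max}$, the resulting designs satisfy

$$
\eta_{\min}\le a/b\le\eta_{\max},\qquad a+\mu b\le(1+\tau)\Phi(\mu).
$$

Step 1 is unaffected. A design returned in Step 2 costs at most $(a+\mu b)^2/(4\mu\delta)\le(1+\tau)^2z$, by (7). In Step 3 we have $\Phi(\mu)\le a_0+\eta_{\max}b_0\le(1+\kappa^2)z$, so rounding adds at most $\varepsilon z$ to $\zeta$. Optimal basic solutions of rational LPs can be found in polynomial time (Schrijver 1986). The factor $(1+2\varepsilon)\rho(\kappa)$ is thus obtained in time polynomial in the input length and $\log(1/\varepsilon)$.

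## 5 On the sufficiency of few materials

Throughout this section we assume a common list. Two materials come within 4/3 of the optimum by Proposition 2, but no fixed number suffices to reach it.

To see this, take $m\ge2$ separate bars of unit length, numbered $j=0,\dots,m-1$, with tensile forces $m^j$. For $k=0,\dots,m-1$, let material $k$ have stress limits $\pm1$, cost $q_k=3m-k$ and modulus $1/(m+k)$. Put $\delta=\sum_jm^j(m+j)$. At $\mu=1$ every price equals $4m$ and is attained only at full stress. Every feasible design therefore costs at least $4m\sum_jm^j-\delta$. Equality holds exactly when all bars are fully stressed and $\sum_jm^jk_j=\sum_jm^jj$. By uniqueness of base-$m$ digits, the optimum has $k_j=j$ and uses all $m$ materials.

Nevertheless, any prescribed accuracy can be reached with a number of materials that depends on neither the truss nor the list. We use the classical reduction to a determinate structure (compare Barta 1957).

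**Lemma 4.** *Every admissible design can be replaced by a determinate admissible design with the same compliance, no greater cost, and a nonzero force in every present bar.*

**Proposition 3.** *Assume a common list, and let $t$ be a positive integer. For every feasible design of cost $a$, there is a feasible design with at most $2t$ materials and cost at most $(1+2/t)a$.*

*Proof.* We may assume that the design is as in Lemma 4. Let $b\le\delta$ be its compliance. For a present bar with stress magnitude $s_j$, put

$$
w_j=l_j|f_j|,\qquad \alpha_j=\frac{q_{k_j}}{s_ja},\qquad
\chi_j=\alpha_j+\frac{s_j}{E_{k_j}b}.
$$

Then $\sum_jw_j\alpha_j=1$ and $\sum_jw_j\chi_j=2$.

Divide $[0,1]$ into $t$ equal intervals. Classify the bars by the sign of the force and by the interval containing $\alpha_j/\chi_j$. In each class, give all bars the material and the stress of a member with least $\chi_j$, keeping their forces. The new design has at most $2t$ materials and is admissible by Lemma 1.

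Write its cost as $a'a$ and its compliance as $b'b$. No $\chi_j$ has increased, so $a'+b'\le2$ and hence $a'b'\le1$. Also,

$$
a'\le\sum_jw_j\chi_j\left(\frac{\alpha_j}{\chi_j}+\frac1t\right)=1+\frac2t.
$$

The scaled design costs at most $a\max\{a',a'b'\}\le(1+2/t)a$. ∎

In two common situations, the procedure of Sect. 4 can be refined so that essentially only one bar is lost.

**Proposition 4.** *Assume a common list. Suppose that the limits are symmetric, or that some $u_0$ satisfies $r_j^Tu_0=l_j$ for all $j$. Then one can compute a feasible design with at most three materials whose cost is at most $(1+\varepsilon)z$ plus the cost of one of its bars. With symmetric limits, two materials suffice.*

The second condition says that the supports permit a uniform dilation, as statically determinate supports do.

*Proof.* Let $T$ and $C$ be the sums of $l_j|f_j|$ over the bars in tension and in compression. Once the cheapest materials have been selected, the objective of (3) has the form

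$$
\pi^+T+\pi^-C=\tfrac12(\pi^++\pi^-)(T+C)+\tfrac12(\pi^+-\pi^-)(T-C).
$$

With symmetric limits, $\pi^+=\pi^-$. In the other case, $T-C=p^Tu_0$ is constant, which is Maxwell's theorem (see Hemp 1973). A basic solution minimizing $T+C$ is therefore optimal for every $\mu$. We use this one solution throughout the procedure.

Only Step 3 needs attention. The designs $D(\mu_1)$ and $D(\mu_2)$ now have the same forces. Change $D(\mu_2)$ into $D(\mu_1)$ one bar at a time, taking the tension bars first. Every intermediate design is admissible by Lemma 1. It has at most three materials, or two if the limits are symmetric.

Each bar of $D(\mu_2)$ minimizes its own contribution to $a+\mu_2b$. By (8), every design in the sequence therefore satisfies $a+\mu_2(b-\delta)\le(1+\varepsilon)z$. Take the first one with $b\le\delta$. Its predecessor has $b>\delta$ and hence costs at most $(1+\varepsilon)z$. The two designs differ in a single bar. ∎

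## 6 On the sharpness of the factor

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). An instance consists of $3N$ elements and a family of triples of elements, and asks whether $N$ of the triples cover all elements. We may assume that every element lies in some triple. The graph below is modelled on the usual reduction of exact cover to the Steiner tree problem (Karp 1972).

Fix rational parameters $M\ge1$, $\gamma>0$, $l_B>0$ and $y_0\in[0,1]$. Introduce a node for each element, a node for each triple, a hub $H$ and a support $S$. Let $\nu$ be the number of these nodes, and put $h=\gamma/(4NM\nu)$. Place them, starting with $H$, at the points

$$
h(\sin2\theta_i,\ \cos2\theta_i-1),\qquad
\tan\frac{\theta_i}{2}=\frac{i}{4\nu},\qquad i=0,\dots,\nu-1.
$$

The node $S$ is pinned. The other $\nu-1$ nodes are on rollers and move only horizontally. Join each triple by *links* to $H$, to $S$ and to its three elements. A link between positions $i$ and $i'$ has length $2h\sin|\theta_i-\theta_{i'}|$ and horizontal direction cosine $\pm\cos(\theta_i+\theta_{i'})$. Both are rational. Since $0\le\theta_i<1/2$, the length is at most $h$ and the cosine has magnitude at least $1/2$.

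Add a free node $O=(-h,0)$, joined to $H$ by a horizontal *tie*. The links and the tie are the *short bars*. Two further bars run from $O$ to pinned supports: bar $A$ has direction $(-3/5,-4/5)$ and length $4/5$, and bar $B$ has direction $(0,1)$ and length $l_B$. This ground structure has no mechanism, so $R$ has full row rank.

The single load consists of a horizontal force $M$ at each element, a horizontal force $-M$ at each triple, and the force $(-2NM-3y_0/4,\,-1)$ at $O$.

Let $y=-4f_A/5$ be the share of the vertical load carried by $A$, and let $f_T$ be the force in the tie. Equilibrium at $O$ reads

$$
f_B=1-y,\qquad y=y_0+\tfrac43(2NM-f_T).\tag{9}
$$

Write the displacement of $O$ as $(\xi,-v_B)$. Then $B$ has elongation $v_B$, and $A$ has compressive strain

$$
v_A=v_B-\tfrac34\xi.\tag{10}
$$

**Lemma 5.** *Assume a common list in which material 1 has $q=E=1$ and allows the stresses $\pm1$, and in which no material allows a strain of magnitude above $M$.*

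(a) *If an exact cover exists, there are equilibrium forces with $y=y_0$ supported on $A$, $B$ and some short bars, whose columns together form a basis of $\mathbb R^d$. Made of material 1 at stress magnitude one, these short bars contribute at most $\gamma$ to the cost and at most $\gamma$ to the compliance.*

(b) *If no exact cover exists, every admissible design has $y\ge M$ or $|\xi|\le\gamma$.*

Thus an exact cover lets $A$ and $B$ share the load while deforming independently. Without one, either $A$ carries a large force or $v_A$ and $v_B$ are nearly equal.

**Proposition 5.** *Let $\kappa>1$ be rational and let $1\le\rho'<\rho(\kappa)$. It is NP-hard to find a feasible design of cost at most $\rho'z$ for instances of* (1) *with contrast $\kappa$. This holds for plane trusses with a common list consisting of* (i) *one material, or* (ii) *two materials with symmetric limits. It holds even if all data are rationals with polynomially bounded numerators and denominators.*

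*Proof.* Fix a rational $\beta\in(1,\kappa)$ with $\rho'\psi(\beta)<1$, and put $\delta=\kappa^2/\beta^2>1$. Fix a rational $\gamma\in(0,\delta-1]$ with

$$
\rho'(1+\gamma)(\psi(\beta)+\gamma)<1.
$$

Take $M=\kappa^2$ and $y_0=\varphi(\beta)$, and use one of the following lists.

(i) One material with $q=E=1$, $\sigma^{\min}=-1$ and $\sigma^{\max}=\kappa$. Here $l_B=\kappa/\beta$.

(ii) Two materials with limits $\pm1$, where $(q_1,E_1)=(1,1)$ and $(q_2,E_2)=(1/\beta,\ \beta/\kappa^2)$. Here $l_B=1$.

Both lists have contrast $\kappa$ and satisfy the assumptions of Lemma 5. Since $\kappa$, $\beta$ and $\gamma$ are constants, the data have the stated size.

*Suppose that an exact cover exists.* Use Lemma 5(a), with $A$ and $B$ fully stressed. In case (ii), make $A$ of material 1 and $B$ of material 2. The design is admissible by Lemma 1.

In both cases, $A$ contributes $y_0$ to the cost and $y_0$ to the compliance. Bar $B$ contributes $(1-y_0)/\beta$ and $(1-y_0)\kappa^2/\beta$, respectively. By (6), these contributions add up to $\psi(\beta)$ and $\delta$. Including the short bars and multiplying all areas by $1+\gamma$ gives a feasible design. Hence

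$$
z\le(1+\gamma)(\psi(\beta)+\gamma)<1/\rho'.
$$

*Suppose that no exact cover exists.* Consider any feasible design, and let $a_A$ and $a_B$ be the costs of $A$ and $B$. If $y\ge M$, the compression limit gives $a_A\ge y/\beta\ge1$.

Otherwise Lemma 5(b) and (10) give $|v_A-v_B|\le\gamma$. Put $y_A=y$ and $y_B=1-y$. An absent bar has share zero. For a present bar $J\in\{A,B\}$, Hooke's law gives

$$
y_J=a_Jv_J/\omega_J,\tag{11}
$$

where $\omega_A=q/E$ and $\omega_B=ql_B^2/E$ are evaluated for the material of that bar. With either list, $\omega_J\in\{1,\delta\}$, and the stress limits imply $v_J\le1$ whenever $\omega_J=1$.

If some present bar has $\omega_J=1$, then both $v_A$ and $v_B$ are at most $1+\gamma\le\delta$. Consequently $v_J\le\omega_J$ for each present bar, and

$$
1=y_A+y_B\le a_A+a_B.
$$

If every present bar among $A$ and $B$ has $\omega_J=\delta$, each contributes $y_Jv_J=\delta y_J^2/a_J$ to the compliance. The Cauchy–Schwarz inequality then gives

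$$
\delta\ge b\ge\frac{\delta(y_A+y_B)^2}{a_A+a_B}=\frac{\delta}{a_A+a_B}.
$$

Thus every feasible design costs at least one.

A feasible design of cost at most $\rho'z$ therefore costs less than one exactly when an exact cover exists. ∎

Propositions 2 and 5 identify $\rho(\kappa)$ as the approximation threshold at each rational contrast. Together with Lemma 2, they show that the threshold is 4/3 when the contrast is unrestricted.

The same data show that the guarantees for one and two materials are sharp, regardless of running time. Take two separate bars of unit length with tensile forces $y_0$ and $1-y_0$, the list (ii), and $\delta=\kappa^2/\beta^2$. Using both materials gives the cost $\psi(\beta)$. Material 1 alone costs at least one because of its stress limit, and material 2 alone costs at least one because of the compliance bound. So the factor $\rho(\kappa)$ cannot be lowered for one-material designs with symmetric limits.

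Now add a third separate unit bar with force $-\gamma$. Change the compression limits of both materials to $-\gamma^2$, and add a material with $q=E=1$ and limits $-1$ and $\gamma^2$. Three materials give a cost of at most $(1+\gamma)(\psi(\beta)+\gamma)$. For small $\gamma$, a feasible design of cost below one must use the new material in the third bar and nowhere else. As above, it also needs both old materials. Taking $\beta=2$, $\kappa$ large and $\gamma$ small shows that 4/3 cannot be lowered for two-material designs.

Finally, Proposition 2 has no counterpart for general displacement bounds.

**Proposition 6.** *Replace $p^Tu\le\delta$ in* (1) *by a positive upper bound on the downward displacement of one node. Then approximating the optimal cost within any constant factor is NP-hard, even for plane trusses of one material with symmetric limits.*

*Proof.* Such problems are always feasible, by scaling. Use one material with $q=E=1$ and limits $\pm1$. Take any integer $M\ge1$, put $y_0=l_B=1$ and $\gamma=1/(2M)$, and require $v_B\le\gamma$.

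If an exact cover exists, use Lemma 5(a) with $A$ fully stressed, and give $B$ the area $\gamma$. Since $B$ carries no force, $v_B=0$. The cost is at most $1+2\gamma\le2$.

Suppose that no exact cover exists. If $y\ge M$, then $a_A\ge M$. Otherwise Lemma 5(b) and (10) give $v_A,v_B\le2\gamma$. By (11),

$$
1=a_Av_A+a_Bv_B\le2\gamma(a_A+a_B).
$$

In both cases the cost is at least $M$. Since $M$ is arbitrary, the claim follows. ∎

## Appendix

*Proof of Lemma 1.* By linear independence, the equations $r_j^Tu=l_jf_j/(E_{jk_j}x_j)$ for the present bars have a solution. For an absent bar, the stress constraints give $f_j=0$, so its compatibility equation holds for every $u$. ∎

*Proof of Lemma 2.* For $1<\beta<\kappa$, the first identity in (6) gives $\psi(\beta)<1$. With $w=1-1/\beta$,

$$
\psi(\beta)=1-w+\frac{\kappa^2w^2}{\kappa^2-\beta}
\ge1-w+\frac{\kappa^2w^2}{\kappa^2-1}
\ge1-\frac{\kappa^2-1}{4\kappa^2}
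=\frac{3\kappa^2+1}{4\kappa^2}.
$$

Lastly, $\psi(2)=1/2+\kappa^2/(4\kappa^2-8)\to3/4$ as $\kappa\to\infty$. ∎

*Proof of Lemma 3.* By changing the units of compliance and cost, we may assume that $\delta=1$ and $\min\{a_1,a_2b_2\}=1$. We must show that $\zeta\ge1/\rho(\kappa)$. The half-plane

$$
P=\{(a,b):a+\mu(b-1)\le\zeta\}
$$

contains $(a_1,b_1)$ and $(a_2,b_2)$, and it is closed under decreasing either coordinate. Put $\beta=\sqrt{b_2/a_2}$.

If $\beta\le1$, then $a_2\ge b_2\ge1$. Hence $(1,1)\in P$ and $\zeta\ge1$.

If $\beta>1$, then

$$
\beta^2/\kappa^2\le b_1/a_1\le b_1\le1.
$$

Thus $\beta\le\kappa$ and $(1,\beta^2/\kappa^2)\in P$. Also $(1/\beta,\beta)=(a_2,b_2)/\sqrt{a_2b_2}\in P$. By (6), the point $(\psi(\beta),1)$ is a convex combination of these two points. Therefore $\zeta\ge\psi(\beta)\ge1/\rho(\kappa)$. ∎

*Proof of Lemma 4.* Keep the materials and $u$ fixed, and vary only the areas of the present bars. Their stresses and the compliance $p^Tu$ do not change. Admissibility reduces to

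$$
\sum_jx_j(E_{jk_j}/l_j)(r_j^Tu)\,r_j=p,\qquad x\ge0.
$$

The cost attains its minimum over this polyhedron at a vertex. There, the columns with $x_j>0$ are linearly independent. The corresponding vectors $r_j$ are therefore independent, and the corresponding forces are nonzero. ∎

*Proof of Lemma 5.* (a) Keep the tie, the links from the covering triples to $H$ and to their elements, and the links from all other triples to $S$. These $\nu-1$ bars form two trees, rooted at $O$ and $S$, which contain all roller nodes.

Horizontal equilibrium determines their forces uniquely, starting from the leaves. Equilibrium at $O$ then determines the forces in $A$ and $B$. Hence the $\nu+1=d$ columns form a basis.

The horizontal force in each kept link has magnitude $M$ or $2M$, and $f_T=2NM$. Thus $y=y_0$ by (9). Each kept short bar has length at most $h$ and a force of magnitude at most $4NM$. Their total cost and their total contribution to the compliance both equal $\sum_jl_j|f_j|\le4NM\nu h=\gamma$.

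(b) Suppose that the present short bars contain a path from $O$ to $S$. It has at most $\nu$ bars, each with an elongation of magnitude at most $Mh$. The horizontal displacement changes by at most $2Mh$ along each of them. Thus $|\xi|\le2M\nu h\le\gamma$.

Suppose that there is no such path. If the tie is absent, then $f_T=0$. If it is present, consider the nodes connected to $H$ by present links. They do not include $S$. Let them include $n_e$ elements and $n_t$ triples. Summing their horizontal equilibrium equations gives

$$
f_T=M(n_e-n_t).
$$

Each of these elements lies in one of these triples, so $n_e\le3n_t$ and $n_e-n_t\le2n_e/3\le2N$. The value $2N$ would require $n_e=3N$ and $n_t=N$, which is an exact cover. Hence $f_T\le(2N-1)M$ whether or not the tie is present, and (9) gives $y\ge4M/3\ge M$. ∎

## References

Achtziger, W. 1996: Truss topology optimization including bar properties different for tension and compression. *Struct. Optim.* **12**, 63–73

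Barjhoux, P.-J.; Diouane, Y.; Grihon, S.; Morlier, J. 2022: An outer approximation bi-level framework for mixed categorical structural optimization problems. arXiv:2207.05314

Barta, J. 1957: On the minimum weight of certain redundant structures. *Acta Tech. Acad. Sci. Hung.* **18**, 67–78

Bhaskar, U.; Ligett, K.; Schulman, L.J. 2013: The network improvement problem for equilibrium routing. arXiv:1307.3794

Dorn, W.S.; Gomory, R.E.; Greenberg, H.J. 1964: Automatic design of optimal structures. *J. Méc.* **3**, 25–52

Garey, M.R.; Johnson, D.S. 1979: *Computers and intractability.* San Francisco: Freeman

Handler, G.Y.; Zang, I. 1980: A dual algorithm for the constrained shortest path problem. *Networks* **10**, 293–309

Hegemier, G.A.; Prager, W. 1969: On Michell trusses. *Int. J. Mech. Sci.* **11**, 209–215

Hemp, W.S. 1973: *Optimum structures.* Oxford: Clarendon Press

Karp, R.M. 1972: Reducibility among combinatorial problems. In: Miller, R.E.; Thatcher, J.W. (eds.) *Complexity of computer computations*, 85–103. New York: Plenum

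Rakshit, S.; Ananthasuresh, G.K. 2008: Simultaneous material selection and geometry design of statically determinate trusses using continuous optimization. *Struct. Multidisc. Optim.* **35**, 55–68

Roughgarden, T.; Tardos, É. 2002: How bad is selfish routing? *J. ACM* **49**, 236–259

Schrijver, A. 1986: *Theory of linear and integer programming.* Chichester: Wiley

Stolpe, M. 2004: Global optimization of minimum weight truss topology problems with stress, displacement, and local buckling constraints using branch-and-bound. *Int. J. Numer. Methods Eng.* **61**, 1270–1309

Stolpe, M.; Svanberg, K. 2004: A stress-constrained truss-topology and material-selection problem that can be solved by linear programming. *Struct. Multidisc. Optim.* **27**, 126–129

Yates, D.F.; Templeman, A.B.; Boffey, T.B. 1982: The complexity of procedures for determining minimum weight trusses with discrete member sizes. *Int. J. Solids Struct.* **18**, 487–495
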